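\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\BSR}{\mathrm{BSR}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Regret Guarantees for Joint Entropy Search\\ with Its Practical Approximations}
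\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies joint entropy search (JES), a one-step lookahead Bayesian optimization method, in the form in which it is computed: a truncated-Gaussian moment-matching formula averaged over $M$ sampled optima.
Both the validity of this formula and the regret of the resulting algorithm have been open.
We show that the formula overestimates the true mutual information by at most a logarithmic factor, and that this factor is nearly attained.
We then prove that JES has Bayesian simple regret $\tO(\sqrt{\gamma_T/T})$ after $T$ noisy queries, uniformly in $M$, where $\gamma_T$ is the maximum information gain.
Our main result compares JES with the Bayes-optimal policy for the given Gaussian process prior.
If $\OPT_m$ is the optimal regret with $m$ queries and $M\ge\gamma_T$, then JES has expected regret $\tO(\OPT_m+\sqrt{\gamma_T m}/T)$ for every $m$.
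In probability, the factor $\gamma_T$ can be removed, so JES is Bayes-optimal up to logarithmic factors down to regret $T^{-1/2}$.
Both remainder terms are tight up to logarithmic factors.
For the squared exponential kernel, we obtain the rate $\tO(T^{-2/3})$ for every $M$.
\end{abstract}

\section{Introduction}

Bayesian optimization (BO) searches for the maximizer of an expensive black-box function.
It maintains a Gaussian process (GP) model of the function and selects each query by maximizing an acquisition function (AF).
AFs derived from bandit algorithms, such as the upper confidence bound (UCB) and Thompson sampling (TS), have a well-developed regret theory \cite{srinivas,russo14}.

Entropy search (ES) \cite{villemonteix,hennig,pes,mes} instead looks one step ahead and selects the query that is most informative about the optimum.
Joint entropy search (JES) \cite{hvarfner,tu} targets both the optimal input and the optimal value.
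The mutual information (MI) involved has no closed form.
JES therefore samples $M$ optima, treats each as a noiseless observation, truncates the predictive distribution at the sampled optimal value, and matches moments.
Takeno \cite{takeno26} pointed out that the validity of this approximation is unknown and that JES has no regret guarantee.
He analyzed a related method, optimal-point variance reduction (OVR), and obtained a regret bound after adding an exploration bonus and letting the number of Monte Carlo (MC) samples grow.

This paper answers both questions for the approximate AF of JES, without modifying it.
We have three contributions:
\begin{enumerate}
\item Theorem~\ref{thm:valid} bounds the approximate AF below by a scale-free version of the OVR criterion, and above by a logarithmic multiple of the exact MI. The logarithmic factor cannot be replaced by a constant.
\item Theorem~\ref{thm:mig} gives a Bayesian simple regret (BSR) bound $\tO(\sqrt{\gamma_T/T})$ for every $M\in\NN\cup\{\infty\}$.
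\item Theorem~\ref{thm:main}, our main result, compares JES with the Bayes-optimal adaptive policy, prior by prior. Theorem~\ref{thm:lower} shows that its remainder terms are tight. For the squared exponential (SE) kernel, Corollary~\ref{cor:se} gives the rate $\tO(T^{-2/3})$, compared with $\tO(T^{-1/2})$ in \cite{takeno26}.
\end{enumerate}

\subsection{Related Work}

The closest work is \cite{takeno26}, which proves a BSR bound of order $\sqrt{\beta_T\gamma_T/T}$, with $\beta_T$ logarithmic, for a regularized version of OVR \cite{nguyen}.
We take two ideas from it: the resemblance between OVR and JES, and the use of the posterior variance at the optimal input as a telescoping quantity.

Among ES-based methods, max-value ES \cite{mes} has a regret bound when it uses a single sample \cite{pims}.
Information-ratio arguments \cite{russo16,russo18} apply to rules based on the exact posterior of the optimal input, and we borrow their entropy bookkeeping.
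Supermartingale arguments give consistency, without rates, for several other lookahead rules \cite{bect}.
To our knowledge, no earlier result covers the moment-matching AF of JES.

Recent analyses of UCB and TS obtain cumulative regret $\tO(\sqrt T)$ for smooth kernels \cite{iwazaki,ts26,pwucb}, which corresponds to simple regret $\tO(T^{-1/2})$.
It is classical that purpose-built designs can be faster than this on smooth functions \cite{polyak}.
Greedy variance reduction has been compared with the optimal design when the target is a fixed linear quantity \cite{bian,mussmann}.
Lemma~\ref{lem:var}(b) is an inequality of the kind used there.
In our problem, the target is random and the competing policy can adapt to it.

Two further techniques have precedents.
The resampling in Lemma~\ref{lem:compare} is a Gaussian analogue of the hybrid argument for decision trees \cite{osss}.
The perturbation in Lemma~\ref{lem:rotate} is of the type used to study multiple peaks of Gaussian fields \cite{chatterjee,dez}.

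\section{Preliminary}

\paragraph{Bayesian optimization}
We seek $x^*=\argmax_{x\in\cX}f(x)$ and write $f^*=f(x^*)$.
At iteration $t$, we query $x_t$ and observe $y_t=f(x_t)+\varepsilon_t$.
Let $\cD_t=\{(x_i,y_i)\}_{i\le t}$.
A subscript $t$, as in $\EE_t$ and $\Var_t$, denotes conditioning on $\cD_t$.

\paragraph{Regularity assumptions}
\begin{assumption}\label{as:gp}
We have $f\sim\GP(\mu_0,k)$ with $0<k(x,x)\le1$ and $\Var(f(x)-f(x'))>0$ for $x\ne x'$.
The noise variables are i.i.d.\ $\cN(0,\sigma^2)$ with $\sigma>0$ and are independent of $f$.
\end{assumption}
\begin{assumption}\label{as:cover}
The domain $\cX$ is compact in the metric $\rho(x,x')=(\EE[(f(x)-f(x'))^2])^{1/2}$.
For some $B_0,B_1\ge0$, its covering numbers satisfy $\log N(u)\le B_0+B_1\log(1/u)$ for all $u\in(0,1]$.
\end{assumption}
Both assumptions are in force throughout.
Assumption~\ref{as:cover} holds for every finite domain, for which we take $B_0=\log|\cX|$ and $B_1=0$.
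It also holds for zero-mean SE and Mat\'ern priors of any smoothness on $[0,1]^d$.
Under these assumptions, $f$ has continuous paths, and its maximizer over any fixed compact set is almost surely unique \cite[Lemma~2.6]{kimpollard}.

We fix $T\ge2$ and define
\[
\eta=\frac1T\min_{x\in\cX}\sqrt{k(x,x)},\qquad \beta=B_0+B_1\log(e/\eta)+\log(eT).
\]
Thus, $\beta=\log(e|\cX|T)$ for finite domains, and $\beta=O(\log T)$ for any fixed prior.
The letters $C$ and $c$ denote positive constants that \emph{depend only on $\sigma$} and may change from line to line.
The notation $\tO$ hides such constants and powers of $\beta$.

\paragraph{Gaussian process model}
The posterior given $\cD_t$ is $\GP(\mu_t,k_t)$, where
\[
k_t(x,x')=k(x,x')-\mathbf k_t(x)^\top(\mathbf K_t+\sigma^2\mathbf I)^{-1}\mathbf k_t(x').
\]
Here, $\mathbf k_t(x)=(k(x,x_i))_{i\le t}$ and $\mathbf K_t=(k(x_i,x_j))_{i,j\le t}$.
We write $\sigma_t^2(x)=k_t(x,x)$ and $\rho_t^2(x,x')=\Var_t(f(x)-f(x'))$.
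Note that $|\sigma_t(x)-\sigma_t(x')|\le\rho_t(x,x')\le\rho(x,x')$.

\paragraph{Maximum information gain}
The maximum information gain (MIG) \cite{srinivas} is the supremum of $\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_T)$ over $x_1,\dots,x_T$.
We write $\gamma_T$ for the larger of the MIG and $1$.
For the SE kernel on $[0,1]^d$, we have $\gamma_T=O((\log T)^{d+1})$.

\paragraph{Performance measure}
The recommendation is $\hat x_T\in\argmax_x\mu_T(x)$.
We define $\SR_T=f^*-f(\hat x_T)$ and $\BSR_T=\EE[\SR_T]$.
Our benchmark is
\[
\OPT_m=\inf_\pi\EE[f^*-f(Y^\pi)],
\]
where $\pi$ ranges over all adaptive, possibly randomized policies that make $m$ queries and then recommend a point $Y^\pi$.

\section{Joint Entropy Search}

\subsection{AF of JES}

The exact AF is the MI $I_t(x)=I\bigl((x^*,f^*);y_x\mid\cD_t\bigr)$, where $y_x$ is a new observation at $x$.
We describe its approximation in \cite{hvarfner}.
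Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let
\[
\psi(u)=\frac{\phi(u)}{\Phi(u)}\Bigl(u+\frac{\phi(u)}{\Phi(u)}\Bigr),\qquad h(b,s)=s\sqrt{\psi(b/s)},\qquad h(b,0)=0.
\]
Truncating $\cN(\mu,s^2)$ to $(-\infty,v]$ lowers its variance by $h(v-\mu,s)^2$.

Let $(z,v)$ be a candidate for $(x^*,f^*)$.
A noiseless observation $f(z)=v$ would lower the variance of $f(x)$ by $r_t(x,z)$ and move its mean to $\tilde\mu_t(x;z,v)$, where
\[
r_t(x,z)=\frac{k_t(x,z)^2}{\sigma_t^2(z)},\qquad
\tilde\mu_t(x;z,v)=\mu_t(x)+\frac{k_t(x,z)}{\sigma_t^2(z)}\bigl(v-\mu_t(z)\bigr).
\]
After the truncation $f(x)\le v$, the total variance reduction is
\[
\Delta_t(x;z,v)=r_t(x,z)+h\Bigl(v-\tilde\mu_t(x;z,v),\sqrt{\sigma_t^2(x)-r_t(x,z)}\Bigr)^2\le\sigma_t^2(x).
\]
Given independent posterior samples $(x^*_j,f^*_j)_{j\le M}$ of $(x^*,f^*)$, JES maximizes
\begin{equation}\label{eq:af}
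\hat\alpha_t(x)=\frac1{2M}\sum_{j=1}^M\log\frac{\sigma^2+\sigma_t^2(x)}{\sigma^2+\sigma_t^2(x)-\Delta_t(x;x_j^*,f_j^*)}.
\end{equation}
Let $\alpha_t(x)=\EE_t[\hat\alpha_t(x)]$.
The case $M=\infty$ means that sample averages are replaced by posterior expectations.
Algorithm~\ref{alg:jes} summarizes the method.

\begin{algorithm}[t]
\caption{JES}\label{alg:jes}
\begin{algorithmic}[1]
\Require Domain $\cX$, prior $\GP(\mu_0,k)$, number of MC samples $M\in\NN\cup\{\infty\}$
\For{$t=0,\dots,T-1$}
\State Draw $M$ fresh paths from $\GP(\mu_t,k_t)$ and record their optima $(x_j^*,f_j^*)$
\State Query $x_{t+1}\in\argmax_{x\in\cX}\hat\alpha_t(x)$ and observe $y_{t+1}$
\EndFor
\State \Return $\hat x_T\in\argmax_{x\in\cX}\mu_T(x)$
\end{algorithmic}
\end{algorithm}

\subsection{Similarity to OVR}

Define
\[
\hat\Delta_t(x)=\frac1M\sum_{j=1}^M\Delta_t(x;x^*_j,f^*_j),\qquad
\bar\Delta_t(x)=\EE_t[\Delta_t(x;x^*,f^*)],\qquad
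\bar r_t(x)=\EE_t[r_t(x,x^*)].
\]
The inequalities $u/(1+u)\le\log(1+u)\le u$ give
\begin{equation}\label{eq:sandwich}
\frac{\hat\Delta_t(x)}{2(1+\sigma^2)}\le\hat\alpha_t(x)\le\frac{\hat\Delta_t(x)}{2\sigma^2},
\qquad\text{and hence}\qquad \max_x\hat\Delta_t(x)\le C\hat\Delta_t(x_{t+1}).
\end{equation}
Moreover, a query at $x$ changes the variance at $z$ to
\begin{equation}\label{eq:update}
\sigma_{t+1}^2(z)=\sigma_t^2(z)\Bigl(1-\frac{r_t(x,z)}{\sigma_t^2(x)+\sigma^2}\Bigr).
\end{equation}
Thus, $\bar r_t(x)$ measures the expected \emph{relative} variance reduction at $x^*$, whereas OVR uses the absolute reduction.
The AF of JES combines this relative criterion with a truncation term.
Our analysis tracks the two quantities
\[
g_t=\max_{x\in\cX}\bar r_t(x),\qquad V_t=\EE_t[\sigma_t^2(x^*)].
\]

\section{Analysis}

We account for the moment matching and for the MC error.
As in \cite{russo14,takeno26}, we assume that posterior paths are sampled and maximized exactly.
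The upper bounds use the choice of $x_{t+1}$ only through Eq.~\eqref{eq:sandwich}, so they persist if the AF is maximized within a constant factor.

\subsection{Analysis of the Approximation}\label{sec:approx}

\begin{theorem}[Validity of the approximation]\label{thm:valid}
Let $\cX$ be finite. For all $t<T$, $\cD_t$, and $x\in\cX$,
\[
c\,\bar r_t(x)\le\alpha_t(x)\le C\log(e|\cX|T)\bigl(I_t(x)+T^{-2}\bigr).
\]
On the other hand, for all large $K$, there is a prior on $K+1$ inputs with an input $x$ such that $\alpha_0(x)\ge c$ and $I_0(x)\le C(\log\log K)^2/\log K$.
\end{theorem}
See Appendix~\ref{app:approx} for the proof.
In particular, the approximate AF is not a lower bound on the MI.
The overestimation occurs because the pseudo-observation $f(x^*)=f^*$ ignores that $x^*$ was selected for its large value.

The same argument bounds the AF along the run of the algorithm, also on continuous domains.
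The number of MC samples enters only through
\[
\chi=1+\gamma_T/M.
\]
\begin{proposition}[Total acquisition value]\label{prop:total}
Algorithm~\ref{alg:jes} satisfies
\[
\sum_{t=0}^{T-1}\EE[g_t]\le\sum_{t=0}^{T-1}\EE\Bigl[\max_x\hat\Delta_t(x)\Bigr]\le C\beta^2\chi.
\]
Moreover, with probability at least $1-C/T$, there is $t<T$ with $g_t\le C\beta^3\chi/T$.
\end{proposition}
See Appendix~\ref{app:approx} for the proof.

\subsection{Regret Analysis}\label{sec:regret}

\begin{theorem}[BSR bound for any number of samples]\label{thm:mig}
For every $M\in\NN\cup\{\infty\}$, Algorithm~\ref{alg:jes} satisfies
\[
\BSR_T\le C\sqrt{\frac{\min\{M,\beta^3\}\,\beta\gamma_T}{T}}.
\]
\end{theorem}

The next theorem replaces the MIG rate by the best performance that is possible under the given prior.

\begin{theorem}[Comparison with the Bayes-optimal policy]\label{thm:main}
For every $M\in\NN\cup\{\infty\}$ and $m\in\NN$, Algorithm~\ref{alg:jes} satisfies the following.
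\begin{enumerate}
\item[(i)] $\displaystyle \BSR_T\le C\beta\,\OPT_m+C\beta^4\frac{\sqrt{\chi\gamma_T m}}{T}$.
\item[(ii)] If $\delta\in(0,1)$ and $m\le c\delta T/(\chi\beta^7)$, then, with probability at least $1-\delta$,
\[
\SR_T\le\frac C\delta\Bigl(\beta\,\OPT_m+\chi\beta^{9/2}\frac{\sqrt m}{T}\Bigr).
\]
\end{enumerate}
\end{theorem}
Appendix~\ref{app:regret} contains the proofs of both theorems.

\paragraph{Proof sketch}
By Proposition~\ref{prop:total}, JES reaches a posterior with $g_t=\tO(\chi/T)$.
Imagine running an optimal $m$-query policy from that posterior.
By resampling the part of $f$ that this policy learns, we construct a copy $f'$ of $f$ that is independent of the policy's data.
The maximizer of $f'$ is then independent of the policy's queries.
Hence, the policy removes on average only a fraction $O(mg_t)$ of the variance at that point, and $\max f'$ is close to $f^*$.
Since $f^*$ is also close to the value at the policy's recommendation, $\max f'$ is well approximated by an affine function of a Gaussian process.
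Lemma~\ref{lem:rotate} shows that this is possible only if some fixed input is already nearly optimal.
For (ii), we first discard the inputs at which the policy removes a substantial fraction of the variance, as they are unlikely to be optimal.

\paragraph{Convergence of our bounds}
Suppose that $M\ge\gamma_T$, so that $\chi\le2$, and fix $\delta$.
The largest admissible $m$ in (ii) is of order $T/\beta^7$ and gives $\SR_T=\tO(\OPT_m+T^{-1/2})$.
Thus, whenever the optimal regret is at least of order $T^{-1/2}$, JES matches it in probability, up to logarithmic factors in the regret and the budget.
If instead $\OPT_m=\tO(m^{-a})$ with $a>1/2$, then (ii) gives the rate $\tO(T^{-2a/(1+2a)})$.
The algorithm does not need to know $m$ or $a$.

\begin{corollary}[SE kernel]\label{cor:se}
For a zero-mean SE prior on $[0,1]^d$ and every $M\in\NN\cup\{\infty\}$, Algorithm~\ref{alg:jes} satisfies $\BSR_T=\tO(T^{-2/3})$.
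The hidden factors depend on $d$, $\sigma$, and the lengthscale, but not on $M$.
\end{corollary}

\paragraph{Comparison with existing bounds}
For fixed $M$, Theorem~\ref{thm:mig} has the same order as the bound for regularized OVR \cite{takeno26}, but it needs neither an exploration bonus nor a growing sample size.
Takeno \cite{takeno26} also observed that JES can deteriorate as $M$ grows, and conjectured that it then gets stuck in local optima.
Theorem~\ref{thm:mig} shows that, for a well-specified noisy model with an SE or Mat\'ern kernel, any such effect is transient, uniformly in $M$.
Corollary~\ref{cor:se} is polynomially faster than the rates that follow from \cite{takeno26,iwazaki,ts26,pwucb}.

\subsection{Lower Bounds}\label{sec:lower}

\begin{theorem}[Tightness]\label{thm:lower}
Let $\lambda,n\in\NN$ with $n\le T$.
\begin{enumerate}
\item[(i)] Let $M=\infty$, $T\ge C$, and $1\le K\le n\le T/\log^2T$.
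There is a prior on $K+1$ inputs for which
\[
\OPT_{4\lambda n}\le \frac{C}{\sqrt\lambda}\frac{\sqrt{Kn}}{T},
\qquad\text{while JES has}\qquad \BSR_T\ge \frac{c}{\log^2T}\frac{\sqrt{Kn}}{T}.
\]
\item[(ii)] For every $M$, there is a prior on three inputs for which
\[
\OPT_{\lambda n}\le\frac C{\sqrt\lambda}\frac{\sqrt n}{T},
\qquad\text{while JES has}\qquad \Pr\Bigl(\SR_T\ge\frac{c\sqrt n}T\Bigr)\ge\frac14 .
\]
\end{enumerate}
\end{theorem}
See Appendix~\ref{app:lower} for the proof.
In these examples, $\beta=O(\log T)$ and $\gamma_T\le C|\cX|\log T$.
Take $\lambda$ to be a large power of $\log T$, so that $\beta\,\OPT_m$ is negligible.
Then the two parts show that the remainders $\sqrt{\gamma_Tm}/T$ and $\sqrt m/T$ in Theorem~\ref{thm:main} can be improved by logarithmic factors at most.

Example (ii) also identifies what the approximation misses.
It contains an input that reveals which of two close candidates is better, but says little about their common value.
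The exact MI of this input is of order $1/n$, while its approximate AF value is $O(1/T)$.

\section{Conclusion}

We bounded the approximate AF of JES in terms of the exact MI, proved a regret bound that is uniform in the number of MC samples, and compared JES with the Bayes-optimal policy with tight remainder terms.

\paragraph{Limitations and future work}
We have not optimized the powers of $\beta$, and our constants deteriorate as $\sigma\to0$.
We assume known hyperparameters and exact posterior sampling, and we do not bound the cumulative regret.
Our proofs do not cover the expectation propagation step of predictive ES \cite{pes}.
That method also conditions on the gradient at $x^*$, and it would be interesting to know whether this removes the remainder $\sqrt m/T$ on smooth problems.

\begin{thebibliography}{99}\small
\bibitem{bect} J. Bect, F. Bachoc, and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. \emph{Bernoulli}, 25, 2019.
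\bibitem{bian} A. A. Bian, J. M. Buhmann, A. Krause, and S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. \emph{ICML}, 2017.
\bibitem{bl} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem{chatterjee} S. Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.
\bibitem{dez} J. Ding, R. Eldan, and A. Zhai. On multiple peaks and moderate deviations for the supremum of a Gaussian field. \emph{Ann. Probab.}, 43, 2015.
\bibitem{hennig} P. Hennig and C. J. Schuler. Entropy search for information-efficient global optimization. \emph{JMLR}, 13, 2012.
\bibitem{pes} J. M. Hern\'andez-Lobato, M. W. Hoffman, and Z. Ghahramani. Predictive entropy search for efficient global optimization of black-box functions. \emph{NeurIPS}, 2014.
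\bibitem{hvarfner} C. Hvarfner, F. Hutter, and L. Nardi. Joint entropy search for maximally-informed Bayesian optimization. \emph{NeurIPS}, 2022.
\bibitem{iwazaki} S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. \emph{NeurIPS}, 2025.
\bibitem{karlin} S. Karlin and A. Novikoff. Generalized convex inequalities. \emph{Pacific J. Math.}, 13, 1963.
\bibitem{kimpollard} J. Kim and D. Pollard. Cube root asymptotics. \emph{Ann. Statist.}, 18, 1990.
\bibitem{mussmann} S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.
\bibitem{nguyen} V. Nguyen, S. Gupta, S. Rana, C. Li, and S. Venkatesh. Predictive variance reduction search. \emph{NIPS Workshop on Bayesian Optimization}, 2017.
\bibitem{osss} R. O'Donnell, M. Saks, O. Schramm, and R. A. Servedio. Every decision tree has an influential variable. \emph{FOCS}, 2005.
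\bibitem{polyak} B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Probl. Inf. Transm.}, 26, 1990.
\bibitem{pwucb} Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.
\bibitem{prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.
\bibitem{russo14} D. Russo and B. Van Roy. Learning to optimize via posterior sampling. \emph{Math. Oper. Res.}, 39, 2014.
\bibitem{russo16} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 17, 2016.
\bibitem{russo18} D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. \emph{Oper. Res.}, 66, 2018.
\bibitem{sampford} M. R. Sampford. Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.}, 24, 1953.
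\bibitem{srinivas} N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. \emph{ICML}, 2010.
\bibitem{takeno26} S. Takeno. Towards regret guarantees for one-step lookahead Bayesian optimization. arXiv:2606.00956, 2026.
\bibitem{pims} S. Takeno, Y. Inatsu, M. Karasuyama, and I. Takeuchi. Posterior sampling-based Bayesian optimization with tighter Bayesian regret bounds. \emph{ICML}, 2024.
\bibitem{ts26} S. Takeno and S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.
\bibitem{tu} B. Tu, A. Gandy, N. Kantas, and B. Shafei. Joint entropy search for multi-objective Bayesian optimization. \emph{NeurIPS}, 2022.
\bibitem{vakili} S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, and D. Shiu. Optimal order simple regret for Gaussian process bandits. \emph{NeurIPS}, 2021.
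\bibitem{vw} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{villemonteix} J. Villemonteix, E. Vazquez, and E. Walter. An informational approach to the global optimization of expensive-to-evaluate functions. \emph{J. Global Optim.}, 44, 2009.
\bibitem{mes} Z. Wang and S. Jegelka. Max-value entropy search for efficient Bayesian optimization. \emph{ICML}, 2017.
\end{thebibliography}

\appendix

\section{Auxiliary Results}

Fix a minimal $\eta$-net $\cX_\eta\subset\cX$ for $\rho$, and let $[x]$ be a net point nearest to $x$.
If $\cX$ is finite, take $\cX_\eta=\cX$ instead.
In both cases, $\log|\cX_\eta|\le\beta$.
We use the following standard facts.
\begin{itemize}
\item \emph{Dudley's bound} \cite[Corollary~2.2.8]{vw}. If a centered GP $\xi$ satisfies $\EE[(\xi(x)-\xi(x'))^2]\le\rho^2(x,x')$, then $\EE\sup_{\rho(x,x')\le\eta}|\xi(x)-\xi(x')|\le C\int_0^\eta\sqrt{\log N(u)}\,du$.
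\item \emph{Borell's inequality} \cite[Proposition~A.2.1]{vw}. If $G<\infty$ is the supremum of the absolute value of a separable centered GP with variances at most $1$, then $\Pr(G>\EE G+u)\le2e^{-u^2/2}$.
\item \emph{Conditioning on a convex set.} Condition a Gaussian vector on a convex set of positive probability. This multiplies the density of each nondegenerate coordinate by a log-concave function \cite{prekopa}, and it does not increase the variance of any coordinate \cite{bl}.
\end{itemize}
In addition, the Gaussian distribution maximizes entropy for a given variance.
Together with Jensen's inequality, this shows that every function $U$ of $f$ satisfies
\begin{equation}\label{eq:mi}
I(U;y_x\mid\cD_t)\ge\frac12\log\frac{\sigma^2+\sigma_t^2(x)}{\sigma^2+\EE_t[\Var_t(f(x)\mid U)]}\ge\frac{\Var_t(\EE_t[f(x)\mid U])}{2(1+\sigma^2)}.
\end{equation}

Call a centered GP $\xi$ on $\cX$ \emph{admissible} if $\EE[(\xi(x)-\xi(x'))^2]\le\rho^2(x,x')$ and its standard deviation $s(x)$ is at most $2$.

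\begin{lemma}\label{lem:env}
Let $\xi$ be admissible. Put $\omega_\xi=\sup_x|\xi(x)-\xi([x])|$ and $G=\sup_x|\xi(x)|/(s(x)+\eta)$.
Then $\EE[\omega_\xi^2]\le C\beta\eta^2$ and $\EE[(G^2-C\beta)_+]\le T^{-2}$.
Moreover, for any random point $X$ and event $E$, which may depend on $\xi$,
\[
\EE[|\xi(X)|\one_E]\le C\sqrt\beta\,\bigl(\EE[s(X)\one_E]+1/T\bigr).
\]
\end{lemma}
\begin{proof}
Dudley's bound and Jensen's inequality give $\EE[\omega_\xi]\le C\eta\sqrt\beta$.
Since $s([x])\le s(x)+\eta$, we have $G\le\max_{z\in\cX_\eta}|\xi(z)|/s(z)+\omega_\xi/\eta$, with the convention $0/0=0$.
Hence, $\EE[G]\le C\sqrt\beta$.
Borell's inequality, applied to $\omega_\xi/\eta$ and to $G$, gives the first two claims because $\beta\ge\log(eT)$.
The last claim follows from $|\xi(X)|\le\sqrt{C\beta}\,(s(X)+\eta)+3(G^2-C\beta)_+^{1/2}$ and $\eta\le1/T$.
\end{proof}

\begin{lemma}\label{lem:var}
Let $C_1=2/\log(1+\sigma^{-2})$. The following hold for every sequence of queries.
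\begin{enumerate}
\item[(a)] $\sigma_t^2(z)\ge\sigma_0^2(z)/(1+t/\sigma^2)$.
\item[(b)] $1-\sigma_{t+n}^2(z)/\sigma_t^2(z)\le\sigma^{-2}\sum_{i=1}^nr_t(x_{t+i},z)$.
\item[(c)] $\sum_{t<T}\sigma_t^2(x_{t+1})\le C_1\gamma_T$. Furthermore, for each $n\le T$, there are $n$ inputs whose addition to any dataset makes all posterior variances at most $C_1\gamma_T/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), write $k(x,x')=\langle\varphi(x),\varphi(x')\rangle$ with $\|\varphi(x)\|\le1$.
The posterior precision operator $\mathrm{Id}+\sigma^{-2}\sum_{i\le t}\varphi(x_i)\otimes\varphi(x_i)$ has norm at most $1+t/\sigma^2$.
For (b), apply the posterior covariance formula to the kernel $k_t$ and use $(\mathbf K+\sigma^2\mathbf I)^{-1}\preceq\sigma^{-2}\mathbf I$.
The first claim of (c) is shown in \cite[Lemma~5.4]{srinivas}.
For the second, apply the first to the rule that starts from the prior and always queries the input of largest variance, as in \cite{vakili}.
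Additional data can only lower the variances.
\end{proof}

\begin{lemma}\label{lem:h}
The function $h$ is nonincreasing in $b$ and is Lipschitz on $\mathbb R\times[0,\infty)$.
\end{lemma}
\begin{proof}
The function $\psi$ decreases from $1$ to $0$ \cite{sampford}, which gives the first claim.
Put $p=\sqrt\psi$ and $u=b/s$.
Then $\partial_bh=p'(u)$ and $\partial_sh=p(u)-up'(u)$, and $h$ is continuous at $s=0$.
Thus, it suffices to show that $up'(u)\to0$ as $|u|\to\infty$.
As $u\to\infty$, direct differentiation gives $\psi'/\psi=O(u)$, while $\psi\sim u\phi(u)$.
Let $Z$ be standard normal.
Given $Z\le u$, its cumulant generating function is $a\mapsto a^2/2+\log\Phi(u-a)-\log\Phi(u)$, so its third central moment is $\psi'(u)$.
For $u<0$, the conditional law of $u-Z$ is stochastically dominated by the exponential law with rate $|u|$.
Hence, $\psi'(u)=O(|u|^{-3})$ and $\psi(u)\to1$ as $u\to-\infty$.
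\end{proof}

\begin{lemma}\label{lem:rotate}
Let $w=\nu+\xi$, where $\nu$ is a continuous function and $\xi$ is admissible.
Let $X$ maximize $w$ over a compact set $A$, and put $w^*=w(X)$. Then
\[
S:=\EE[s(X)\one\{w^*\ge0\}]\le C\sqrt\beta\,\EE[w^*_+]+1/T.
\]
If, in addition, $\Pr(w^*\ge0)\ge1/2$, then $\EE[w^*]-\max_A\nu\le C\beta\,\EE[w^*_+]+C\sqrt\beta/T$.
\end{lemma}
\begin{proof}
Let $\xi'$ be an independent copy of $\xi$, and let $a\in(0,1)$.
The process $w'=\nu+\sqrt{1-a^2}\,\xi+a\xi'$ has the same law as $w$.
On the event $\{w^*\ge0\}$, we have $(\max_Aw')_+\ge w'(X)_+\ge a\,\xi'(X)_+-a^2|\xi(X)|$.
Lemma~\ref{lem:env} therefore gives
\[
\EE[w^*_+]\ge\frac{aS}{\sqrt{2\pi}}-a^2C\sqrt\beta\,(S+1/T).
\]
Choosing $a=1/(2\sqrt{2\pi}\,C\sqrt\beta)$ proves the first claim.
On the same event, $|\xi(X)|\ge(-\max_A\nu)_+$.
Hence, if the event has probability at least $1/2$, then
$-\max_A\nu\le2\EE[|\xi(X)|\one\{w^*\ge0\}]\le C\sqrt\beta(S+1/T)$.
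The second claim follows from the first and $\EE[w^*]\le\EE[w^*_+]$.
\end{proof}

\section{Proof for Section~\ref{sec:approx}}\label{app:approx}

\subsection{Bound on the Truncation Term}

Let $x_\eta^*$ maximize $f$ over $\cX_\eta$.
We define a discrete version $W$ of the optimal pair by
\[
\bar f=\lceil Tf(x_\eta^*)\rceil/T,\qquad W=(x_\eta^*,\bar f).
\]
Up to null sets, each level set of $W$ is a convex set of vectors $(f(z))_{z\in\cX_\eta}$.
We also define
\[
\Lambda_t(x)=\Var_t(\EE_t[f(x)\mid W]),\qquad\omega=\sup_x|f(x)-f([x])|,\qquad e_t=\EE_t[\omega^2]+\beta/T^2.
\]
By Lemma~\ref{lem:env} and $|\mu_0(x)-\mu_0([x])|\le\eta$, the sequence $(e_t)$ is a nonnegative martingale with mean at most $C\beta/T^2$.
For $t<T$, let $Z=(f^*-\mu_t(x^*))/\sigma_t(x^*)$.
Lemma~\ref{lem:var}(a) gives $\sigma_t\ge c\eta$.
Applying Lemma~\ref{lem:env} to $f-\mu_t$ then yields
\begin{equation}\label{eq:z}
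\EE_t[(Z^2-C\beta)_+]\le C/T^2.
\end{equation}

\begin{lemma}\label{lem:trunc}
For every $z\in\cX_\eta$, we have $\EE_t[h(\bar f-\mu_t(z),\sigma_t(z))^2]\le C\Lambda_t(z)$.
\end{lemma}
\begin{proof}
Write $s=\sigma_t(z)$, and condition on a value of $W$.
The conditional density $p_1$ of $f(z)$ is a Gaussian density with variance $s^2$ times a log-concave function, and it vanishes above $\bar f$.
Let $\mu_W<\bar f$ be its mean.
Choose $\mu'$ so that $\cN(\mu',s^2)$ truncated to $(-\infty,\bar f]$ also has mean $\mu_W$, and let $p_2$ be this truncated density.
Such a $\mu'$ exists by continuity, and $\mu'\ge\mu_W$.

We compare the variances by the crossing argument of \cite{karlin}.
The ratio $p_1/p_2$ is log-concave on $(-\infty,\bar f]$, so the set on which it is at least $1$ is an interval, with endpoints $v_1\le v_2$.
If $v_1>-\infty$, then $\int(v-v_1)(v-v_2)(p_1-p_2)\,dv\le0$.
As the masses and means agree, $p_1$ has at most the variance of $p_2$.
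If $v_1=-\infty$, then $(v-v_2)(p_1-p_2)$ is nonpositive and has integral zero, so $p_1=p_2$ almost everywhere.
In both cases,
\[
\Var_t(f(z)\mid W)\le s^2-h(\bar f-\mu',s)^2\le s^2-h(\bar f-\mu_W,s)^2.
\]
The law of total variance now gives $\EE_t[h(\bar f-\mu_W,s)^2]\le\Lambda_t(z)$.
Finally, Lemma~\ref{lem:h} gives $h(\bar f-\mu_t(z),s)\le h(\bar f-\mu_W,s)+C|\mu_W-\mu_t(z)|$, and $\EE_t[(\mu_W-\mu_t(z))^2]=\Lambda_t(z)$.
\end{proof}

\begin{lemma}\label{lem:afbound}
For all $t<T$ and $x\in\cX$, we have $\bar\Delta_t(x)\le C\bigl(\beta\bar r_t(x)+\Lambda_t(x)+e_t\bigr)$.
\end{lemma}
\begin{proof}
Write $r=r_t(x,x^*)\le1$. We have
\begin{gather*}
|\tilde\mu_t(x;x^*,f^*)-\mu_t([x])|\le\sqrt r\,|Z|+\EE_t[\omega],\qquad|f^*-\bar f|\le\omega+1/T,\\
\bigl|\sqrt{\sigma_t^2(x)-r}-\sigma_t([x])\bigr|\le\sqrt r+\eta.
\end{gather*}
Therefore, by Lemma~\ref{lem:h},
\[
\Delta_t(x;x^*,f^*)\le2h\bigl(\bar f-\mu_t([x]),\sigma_t([x])\bigr)^2+Cr(1+Z^2)+C\bigl(\omega^2+\EE_t[\omega^2]+T^{-2}\bigr).
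\]
Take the posterior expectation.
Eq.~\eqref{eq:z} gives $\EE_t[rZ^2]\le C\beta\bar r_t(x)+C/T^2$.
Lemma~\ref{lem:trunc} and $\Lambda_t([x])\le2\Lambda_t(x)+2\eta^2$ bound the first term.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}

The lower bound follows from Eq.~\eqref{eq:sandwich} and $\Delta_t\ge r_t$.
For the upper bound, $\cX$ is finite, so $\omega=0$ and $W$ is a function of $(x^*,f^*)$.
Thus, Eq.~\eqref{eq:mi} gives $\Lambda_t(x)\le CI_t(x)$.
Given $(x^*,f^*)=(z,v)$, the law of $f$ is the Gaussian law given $f(z)=v$, conditioned on the convex set $\{f\le v\}$.
Hence, $\Var_t(f(x)\mid x^*,f^*)\le\sigma_t^2(x)-r_t(x,x^*)$, and Eq.~\eqref{eq:mi} gives $\bar r_t(x)\le CI_t(x)$.
Lemma~\ref{lem:afbound} and Eq.~\eqref{eq:sandwich} complete the upper bound.

For the example, let $b=\sqrt{2\log K}$ and $a=8(\log b)/b$.
With independent standard normal variables $\theta,\zeta,\xi_1,\dots,\xi_K$, define
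\[
f(0)=\tfrac12(b-\log b+\theta),\qquad f(i)=\tfrac12(\xi_i+\zeta+a\theta)\quad(1\le i\le K).
\]
The event $E=\{x^*=0\}$ has probability at most $\Pr(\max_i\xi_i<b-1)+\Pr((1-a)\theta-\zeta>\log b-1)$.
This decays faster than every power of $b$.
The pair $(x^*,f^*)$ is a function of $(\xi_1,\dots,\xi_K,\zeta+a\theta)$, $\one_E$, and $\theta\one_E$.
The chain rule for MI gives, with $H$ denoting entropy,
\[
I_0(0)\le\tfrac12\log(1+a^2)+H(\one_E)+\frac{\EE[\theta^2\one_E]}{8\sigma^2}\le C\frac{\log^2b}{b^2}.
\]
On the other hand, $f^*=b/2+O_P(1)$ as $K\to\infty$. On $E^c$,
\[
\tilde\mu_0(0;x^*,f^*)=\tfrac12(b-\log b)+\frac{a f^*}{2+a^2}=\frac b2+\frac32\log b+o_P(1).
\]
Thus, $f^*-\tilde\mu_0\to-\infty$ and $\Delta_0(0;x^*,f^*)\to1/4$ in probability, so $\alpha_0(0)\ge c$ for large $K$. \qed

\subsection{Proof of Proposition~\ref{prop:total}}

\paragraph{Step 1: the MC error.}
Since $x_{t+1}$ depends on the MC samples, we need a bound that is uniform in $x$.
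Suppose that $M<\infty$.
For $z\in\cX_\eta$, let $S_z=M(\hat\Delta_t(z)-2\bar\Delta_t(z))/\sigma_t^2(z)$.
Any random variable $U\in[0,1]$ satisfies $\EE[e^U]\le e^{2\EE[U]}$, so $\EE_t[e^{S_z}]\le1$.
Hence,
\begin{equation}\label{eq:mc}
\EE_t\Bigl[\max_{z\in\cX_\eta}(S_z-3\beta)_+\Bigr]\le|\cX_\eta|e^{-3\beta}\le T^{-2}.
\end{equation}
Next, fix a sample of $(x^*,f^*)$ and replace $x$ by $[x]$.
By the Cauchy--Schwarz inequality, $\sqrt{r_t}$ changes by at most $\eta$, and $\tilde\mu_t$ changes by at most $\EE_t[\omega]+\eta|Z|$.
The quantity $\sqrt{\sigma_t^2-r_t}$ is the standard deviation of a conditioned GP, so it also changes by at most $\eta$.
By Lemma~\ref{lem:h}, each of $\Delta_t(x;x^*,f^*)$ and $\Delta_t([x];x^*,f^*)$ is therefore at most twice the other, plus $C(\EE_t[\omega^2]+\eta^2(1+Z^2))$.
This error does not depend on $x$, and its posterior mean is at most $Ce_t$.
We pass from $x_{t+1}$ to $[x_{t+1}]$, apply Eq.~\eqref{eq:mc}, and pass back.
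Together with Eq.~\eqref{eq:sandwich}, this gives
\begin{equation}\label{eq:overfit}
g_t\le\EE_t\Bigl[\max_x\hat\Delta_t(x)\Bigr]\le C\,\EE_t\Bigl[\bar\Delta_t(x_{t+1})+\frac\beta M\sigma_t^2(x_{t+1})\Bigr]+Ce_t.
\end{equation}
For $M=\infty$, Eq.~\eqref{eq:overfit} follows directly from Eq.~\eqref{eq:sandwich}.

\paragraph{Step 2: a potential.}
Let $H_t(W)$ be the entropy of the posterior of $W$. For $t\le T$, define
\[
\Psi_t=H_t(W)+\beta\,\EE_t\Bigl[\log\frac{(1+T/\sigma^2)\sigma_t^2(x^*)}{\sigma_0^2(x^*)}\Bigr]+\frac\beta M\Bigl(C_1\gamma_T-\sum_{i<t}\sigma_i^2(x_{i+1})\Bigr).
\]
The Gaussian Poincar\'e inequality gives $\Var_t(\max_{\cX_\eta}f)\le1$.
Thus, the integer-valued variable $T\bar f$ has variance at most $(T+1)^2$, and $H_t(W)\le\log|\cX_\eta|+C\log(eT)$.
By Lemma~\ref{lem:var}(a) and (c), we have $0\le\Psi_t\le\bar\Psi:=C\beta^2\chi$ for every history.

Let $d_t=\Psi_t-\EE_t[\Psi_{t+1}]$.
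Given $\cD_t$, the query $x_{t+1}$ is independent of $f$.
If $x_{t+1}=x$, the expected decrease of the first term is $I(W;y_x\mid\cD_t)$, which is at least $c\Lambda_t(x)$ by Eq.~\eqref{eq:mi}.
The expected decrease of the second term is at least $c\beta\bar r_t(x)$ by Eq.~\eqref{eq:update}.
The third term decreases by $\beta\sigma_t^2(x)/M$.
Hence, $d_t\ge0$, and Lemma~\ref{lem:afbound} and Eq.~\eqref{eq:overfit} give
\begin{equation}\label{eq:drift}
g_t\le\EE_t\Bigl[\max_x\hat\Delta_t(x)\Bigr]\le C(d_t+e_t).
\end{equation}
Taking expectations and summing over $t$ proves the first claim.

\paragraph{Step 3: the probability bound.}
Let $J=\lceil\log_2T\rceil$, and take $J$ consecutive blocks of iterations, each of length $\ell=\lfloor T/J\rfloor\ge cT/\beta$.
Given the data at the start of a block, the sum of $d_t$ over the block has mean at most $\bar\Psi$.
Thus, with conditional probability at least $1/2$, the block contains an iteration with $d_t\le2\bar\Psi/\ell$.
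All blocks fail with probability at most $2^{-J}\le1/T$.
By Doob's inequality, $\max_te_t\le\beta/T$ with probability at least $1-C/T$.
Eq.~\eqref{eq:drift} now gives the second claim. \qed

\section{Proof for Section~\ref{sec:regret}}\label{app:regret}

\subsection{Proof of Theorem~\ref{thm:mig}}

We first show that
\begin{equation}\label{eq:sumV}
\sum_{t<T}\EE[V_t]\le C\min\{M,\beta^3\}\gamma_T.
\end{equation}
Let $p$ be the empirical distribution of the sampled maximizers at iteration $t$, or the posterior of $x^*$ if $M=\infty$.
Put $\Gamma_t=\max_x\hat\Delta_t(x)$, so that $\int r_t(x,z)\,p(dz)\le\Gamma_t$ for all $x$.
For $2C_1\gamma_T/T\le u\le1$, let $n=\lceil2C_1\gamma_T/u\rceil\le T$, and take the $n$ inputs $z_1,\dots,z_n$ from Lemma~\ref{lem:var}(c).
Adding them would at least halve the variance at every $z$ with $\sigma_t^2(z)>u$.
By Lemma~\ref{lem:var}(b), every such $z$ satisfies $\sum_ir_t(z_i,z)\ge\sigma^2/2$.
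Markov's inequality gives
\[
p\{z:\sigma_t^2(z)>u\}\le2n\Gamma_t/\sigma^2\le C\gamma_T\Gamma_t/u.
\]
Integrating over $u$, we obtain $\int\sigma_t^2\,dp\le C\gamma_T(1/T+\beta\Gamma_t)$.
For finite $M$, we also have $\sigma_t^2(x_j^*)=r_t(x_j^*,x_j^*)\le M\Gamma_t$.
Since $V_t=\EE_t[\int\sigma_t^2\,dp]$, Proposition~\ref{prop:total} gives
\[
\sum_{t<T}\EE[V_t]\le C\gamma_T+C\min\{M,\beta\gamma_T\}\beta^2(1+\gamma_T/M)\le C\beta^3\gamma_T.
\]
Alternatively, Eq.~\eqref{eq:sandwich} gives $\Gamma_t\le C\sigma_t^2(x_{t+1})$, so the sum is at most $CM\gamma_T$ by Lemma~\ref{lem:var}(c).
This proves Eq.~\eqref{eq:sumV}.

As in \cite{takeno26}, the definition of $\hat x_T$ gives $\BSR_T\le\EE[f(x^*)-\mu_T(x^*)]$.
By Lemma~\ref{lem:env}, this is at most $C\sqrt\beta(\EE[\sigma_T(x^*)]+1/T)$.
Since posterior variances do not increase, $\EE[\sigma_T^2(x^*)]\le T^{-1}\sum_{t<T}\EE[V_t]$.
Eq.~\eqref{eq:sumV} completes the proof. \qed

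\subsection{Comparison with an Arbitrary Policy}

\begin{lemma}\label{lem:compare}
Fix $t<T$ and $\cD_t$.
Let a policy make $m$ further queries and recommend $Y$, and put $R=\EE_t[f^*-f(Y)]$.
Then, for every $\kappa>0$,
\begin{align}
\EE_t[f^*]-\max_x\mu_t(x)&\le C\beta R+C\beta^{3/2}\bigl(\sqrt{mg_tV_t}+1/T\bigr),\label{eq:ca}\\
\min_x\EE_t[\min\{f^*-f(x),\kappa\}]&\le C\beta R+C\beta^{3/2}\bigl(\sqrt m\,g_t+1/T\bigr)+C\kappa\beta^4mg_t.\label{eq:cb}
\end{align}
\end{lemma}
\begin{proof}
All probabilities in this proof are conditional on $\cD_t$.

\emph{Step 1: a copy of $f$ that the policy does not see.}
Let $D$ consist of the policy's data and internal randomness.
Let $\GP(\mu_D,k_D)$ be the resulting posterior, and put $Q_D=k_t-k_D$, which is a covariance function.
Given $(f,D)$, draw $\zeta\sim\GP(0,Q_D)$ and set
\[
f'=\mu_t+(f-\mu_D)+\zeta.
\]
Given $D$, the process $f'$ has law $\GP(\mu_t,k_t)$.
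Thus, $f'$ has the same law as $f$ and is independent of $D$.

Define the deterministic continuous function $q(z)=\sqrt{\EE[Q_D(z,z)]}/\sigma_t(z)$.
Let $z_1,\dots,z_m$ be the policy's queries.
Lemma~\ref{lem:var}(b) gives $q(z)^2\le\sigma^{-2}\sum_i\EE[r_t(z_i,z)]$ for each fixed $z$.
Integrating $z$ against the law of $x^*$ and using $\bar r_t\le g_t$, we obtain
\begin{equation}\label{eq:q}
\EE[q(x^*)^2]\le mg_t/\sigma^2.
\end{equation}

\emph{Step 2: the two maxima are close.}
Let $A$ be any fixed compact set with $\Pr(x^*\notin A)\le1/16$.
Let $(X,F)$ and $(X',F')$ be the maximizer and maximum over $A$ of $f$ and $f'$, respectively.
Put $\iota=\EE|f(X')-f'(X')|$, and note that $f-f'=(\mu_D-\mu_t)-\zeta$.
The law of total variance gives $\EE[(\mu_D(z)-\mu_t(z))^2]=\EE[Q_D(z,z)]=q(z)^2\sigma_t^2(z)$.
The point $X'$ is independent of $D$ and has the same law as $X$.
By Jensen's inequality, both $\EE|(\mu_D-\mu_t)(X')|$ and $\EE[Q_D(X',X')^{1/2}]$ are therefore at most $\EE[q(X)\sigma_t(X)]$.
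Applying Lemma~\ref{lem:env} to $\zeta$ given $D$, we obtain
\begin{equation}\label{eq:iota}
\iota\le C\sqrt\beta\bigl(\EE[q(X)\sigma_t(X)]+1/T\bigr).
\end{equation}
Moreover, $F'-F\le f'(X')-f(X')$ and $\EE[F]=\EE[F']$.
Hence, $\EE[(F-F')_+]=\EE[(F'-F)_+]\le\iota$.

\emph{Step 3: a fixed input is nearly optimal.}
Let $w(z)=f'(z)-f(Y)+16\iota$ and $w^*=\max_Aw$.
If $w^*<0$, then $x^*\notin A$ or $F-F'>16\iota$.
Thus, $\Pr(w^*<0)\le1/8$.
Also, $w^*_+\le(F'-F)_++(f^*-f(Y))+16\iota$, so $\EE[w_+^*]\le R+17\iota$.
By Markov's inequality, with probability at least $1/4$ over $D$, we have both
\[
\Pr(w^*\ge0\mid D)\ge1/2\qquad\text{and}\qquad\EE[w^*_+\mid D]\le2(R+17\iota).
\]
Fix such a value of $D$.
Given $D$, the process $w$ is Gaussian with an admissible centered part.
Since $f'$ is independent of $D$,
\[
\EE[w^*\mid D]-\max_{z\in A}\EE[w(z)\mid D]=\EE[F]-\max_A\mu_t=:R_A.
\]
The second part of Lemma~\ref{lem:rotate} and Eq.~\eqref{eq:iota} now give
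\begin{equation}\label{eq:RA}
R_A\le C\beta R+C\beta^{3/2}\bigl(\EE[q(X)\sigma_t(X)]+1/T\bigr).
\end{equation}
For $A=\cX$, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:q} yield Eq.~\eqref{eq:ca}.

\emph{Step 4: discarding inputs.}
Let $A=\{z:q(z)\le\vartheta\}$, where $\vartheta=c_0/\beta^2$ and $c_0\in(0,1)$ is chosen below, depending only on $\sigma$.
By Eq.~\eqref{eq:q}, $\Pr(x^*\notin A)\le mg_t/(\sigma\vartheta)^2$.
If this bound exceeds $1/16$, then Eq.~\eqref{eq:cb} is trivial, since its left-hand side is at most $\kappa$.
Otherwise, Eq.~\eqref{eq:RA} applies.

Let $x_A$ maximize $\mu_t$ over $A$.
The first part of Lemma~\ref{lem:rotate}, applied to $f-f(x_A)$, gives
\[
\varrho:=\EE[\rho_t(X,x_A)]\le C\sqrt\beta R_A+1/T.
\]
For every $z$, the Cauchy--Schwarz inequality gives $k_t(x_A,z)\ge\sigma_t^2(z)-\sigma_t(z)\rho_t(z,x_A)$, and hence
\[
\sqrt{r_t(x_A,z)}\ge\sigma_t(z)-\rho_t(z,x_A)\ge\sigma_t(x_A)-2\rho_t(z,x_A).
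\]
We set $z=x^*$ and integrate over the event $\{x^*\in A\}$, on which $x^*=X$.
This gives $\frac{15}{16}\sigma_t(x_A)\le\sqrt{g_t}+2\varrho$.
By the definition of $A$, we always have $q(X)\le\min\{q(x^*),\vartheta\}$.
Therefore, using Eq.~\eqref{eq:q},
\[
\EE[q(X)\sigma_t(X)]\le\sigma_t(x_A)\EE[q(X)]+\vartheta\varrho\le C\sqrt m\,g_t+C\vartheta\varrho.
\]
Substituting this into Eq.~\eqref{eq:RA}, we obtain
\[
R_A\le C\beta R+C\beta^{3/2}(\sqrt m\,g_t+1/T)+Cc_0R_A,
\]
where $C$ does not depend on $c_0$.
We choose $c_0$ so that $Cc_0\le1/2$ and absorb the last term.
Eq.~\eqref{eq:cb} then follows from $\EE[\min\{f^*-f(x_A),\kappa\}]\le R_A+\kappa\Pr(x^*\notin A)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix any $m$-query policy $\pi$, and let $R^\pi(f)\ge0$ be its expected regret on the function $f$.
After $\cD_t$, we may run $\pi$ from scratch with fresh noise.
Thus, Lemma~\ref{lem:compare} applies with $R=\EE_t[R^\pi(f)]$, which is a nonnegative martingale in $t$.

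For (i), the sequence $\EE_t[f^*]-\max_x\mu_t(x)$ is a supermartingale whose mean at time $T$ is $\BSR_T$.
We take expectations in Eq.~\eqref{eq:ca}, average over $t<T$, and apply the Cauchy--Schwarz inequality:
\[
\BSR_T\le C\beta\,\EE[R^\pi(f)]+\frac{C\beta^{3/2}}T\Biggl(1+\sqrt{m\sum_{t<T}\EE[g_t]\sum_{t<T}\EE[V_t]}\Biggr).
\]
By Proposition~\ref{prop:total} and Eq.~\eqref{eq:sumV}, the product of the two sums is at most $C\beta^5\chi\gamma_T$.
Taking the infimum over $\pi$ proves (i).

For (ii), fix $\kappa>0$, and let $L_t$ be the left-hand side of Eq.~\eqref{eq:cb} for $t\le T$.
As a minimum of martingales, $(L_t)$ is a supermartingale, and it takes values in $[0,\kappa]$.
Let $\tau$ be the first $t<T$ with $g_t\le C\beta^3\chi/T$, and let $\tau=T$ if there is none.
Proposition~\ref{prop:total} gives $\Pr(\tau=T)\le C/T$.
By optional stopping and Eq.~\eqref{eq:cb}, after taking the infimum over $\pi$,
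\begin{equation}\label{eq:LT}
\EE[L_T]\le\EE[L_\tau]\le\Theta+C\kappa\chi\beta^7\frac mT,
\qquad\Theta:=C\Bigl(\beta\,\OPT_m+\chi\beta^{9/2}\frac{\sqrt m}T\Bigr).
\end{equation}
It remains to pass to the recommendation $\hat x_T$.
Given $\cD_T$ and any $x$, the variable $U=f(\hat x_T)-f(x)$ is Gaussian with a nonnegative mean.
Hence, $(-U)_+$ is stochastically dominated by $U_+$, which is at most $f^*-f(x)$.
Since $\SR_T\le(f^*-f(x))+(-U)_+$, we obtain $\EE_T[\min\{\SR_T,\kappa\}]\le2L_T$.
With $\kappa=4\Theta/\delta$, Markov's inequality and Eq.~\eqref{eq:LT} give
\[
\Pr(\SR_T\ge\kappa)\le\delta/2+C\chi\beta^7m/T\le\delta. \tag*{\qed}
\]

\subsection{Proof of Corollary~\ref{cor:se}}

In this proof, constants may also depend on $d$ and the lengthscale $\ell$.
We show that $\OPT_m=\tO(1/m)$.
Since $\gamma_T$ and $\chi\le1+\gamma_T$ are polylogarithmic, Theorem~\ref{thm:main}(i) with $m=\lceil T^{2/3}\rceil$ then proves the corollary.

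Query the $m$ inputs from Lemma~\ref{lem:var}(c), applied with $T=m$, so that $\max_x\sigma_m(x)=\tO(m^{-1/2})$.
Let $w$ lie in the unit ball of the reproducing kernel Hilbert space of $k_m$.
Then $\|w\|_\infty=\tO(m^{-1/2})$.
Since $k-k_m$ is positive semidefinite, $w$ also lies in the unit ball for $k$, and so $|\partial_j^pw|\le\ell^{-p}\sqrt{2^pp!}$.
Along any axis-parallel unit segment, a Taylor polynomial of degree $p=O(\log m)$ therefore approximates both $w$ and its derivative within $1/m$.
A polynomial $P$ of degree $p$ on $[0,1]$ satisfies Markov's inequality $\|P'\|_\infty\le2p^2\|P\|_\infty$.
Hence, $\|\partial_jw\|_\infty=\tO(m^{-1/2})$.
We have $\rho_m(x,x')=\sup_w|w(x)-w(x')|$ and $\rho(x,x')\ge c\|x-x'\|_1$ on the cube.
It follows that $\rho_m\le\tO(m^{-1/2})\rho$.

Let $Y$ maximize $\mu_m$, and put $R=\EE[f^*-f(Y)]$.
Given the data, apply Lemma~\ref{lem:env} with $T=m$ to the centered part of $f-f(Y)$.
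This gives
\[
R\le\tO(m^{-1/2})\,\EE[\rho(x^*,Y)]+\tO(1/m).
\]
Let $f'$ be an independent copy of $f$, and let $a>0$.
The process $f+af'$ has the law of $\sqrt{1+a^2}\,f$, and its maximum is at least $f(Y)+a\max\{f'(x^*),f'(Y)\}$.
Taking expectations,
\[
\frac a{\sqrt{2\pi}}\EE[\rho(x^*,Y)]\le R+\frac{a^2}2\EE[f^*].
\]
Optimizing over $a$ gives $\EE[\rho(x^*,Y)]\le C\sqrt R$.
Thus, $R\le\tO(m^{-1/2})\sqrt R+\tO(1/m)$, which implies $R=\tO(1/m)$. \qed

\section{Proof for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

Let $s^2=K/n$ and $p=n/(KT\log T)$, and let $u>0$ solve $\phi(u)=p$.
For large $T$,
\[
\frac{\log T}{\sqrt T}\le s\le1,\qquad \frac1{T\log T}\le p\le\frac1{K\log^3T},\qquad1\le u\le2\sqrt{\log T}.
\]
Take independent values $f(0)\sim\cN(0,1/T)$ and $f(i)\sim\cN(-us,s^2)$ for $1\le i\le K$.

Suppose that only input $0$ has been queried and that $|\mu_t(0)|\le2/\sqrt T$.
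Then $\zeta=f(0)/s$ satisfies $|\zeta|\le C/\sqrt{\log T}$ with posterior probability at least $1-T^{-2}$.
On that event, $cp\le\phi(u+\zeta)\le Cp$.
Hence, $\Pr_t(f(i)>f(0))\le Cp$ and $\EE_t[\psi(u+\zeta)]\le Cup$.
Using independence and $f^*\ge f(0)$, we obtain, for $i\ge1$,
\[
\bar\Delta_t(i)\le s^2\bigl(\mathrm{Pr}_t(x^*=i)+\EE_t[\psi(u+\zeta)]\bigr)\le\frac C{T\sqrt{\log T}},
\qquad\bar\Delta_t(0)\ge(1-CKp)\sigma_t^2(0)\ge\frac cT.
\]
By Eq.~\eqref{eq:sandwich}, JES queries $0$ again if $T$ is large.
Under repeated queries at $0$, Kolmogorov's maximal inequality shows that $\max_t|\mu_t(0)|\le2/\sqrt T$ with probability at least $3/4$.
On this event, JES queries only $0$ and recommends $0$.
Given $f(0)$ with $|\zeta|\le C/\sqrt{\log T}$, each $f(i)$ exceeds $f(0)+s/u$ independently with probability at least $cp/u$.
Since $Kp\le1$,
\[
\BSR_T\ge\frac{cKps}{u^2}\ge\frac{c\sqrt{Kn}}{T\log^2T}.
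\]

Now query every input $\lambda\lceil n/K\rceil$ times, which takes at most $4\lambda n$ queries, and recommend the maximizer $Y$ of the posterior mean $\mu$.
All posterior standard deviations are at most $\sigma s/\sqrt\lambda$.
The regret is at most $2\max_i|f(i)-\mu(i)|$, and it vanishes if $x^*=Y=0$.
We have $\Pr(x^*\ne0)\le CKp$.
The same bound holds for $\Pr(Y\ne0)$, because $\mu(i)-\mu(0)$ is Gaussian with the same negative mean as $f(i)-f(0)$ and a smaller variance.
A Gaussian tail bound therefore gives
\[
\OPT_{4\lambda n}\le C\sqrt{\log T}\,\frac{Kps}{\sqrt\lambda}\le\frac{C\sqrt{Kn}}{T\sqrt\lambda}. \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

Let $a=c_0\sqrt n/T$, where $c_0\le1/2$ is small and depends only on $\sigma$.
With independent standard normal variables $\zeta$ and $\theta$, define on $\cX=\{+,-,0\}$
\[
f(\pm)=\zeta/2\pm a\theta,\qquad f(0)=-L+\theta/\sqrt n.
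\]
We choose $L$ last. Below, $o(1)$ refers to $L\to\infty$ with all other parameters fixed.
After $\lambda n$ queries at $0$, the posterior standard deviation of $\theta$ is at most $\sigma/\sqrt\lambda$.
Recommending the sign of its posterior mean gives $\OPT_{\lambda n}\le2a\sigma/\sqrt\lambda+o(1)$.

Let $\pi'$ follow JES until JES would first query $0$, and let it query $+$ from then on.
Under $\pi'$, the posterior precision matrix $P$ of $(\zeta,\theta)$ satisfies
\[
\det P\ge P_{11}=1+\frac t{4\sigma^2},\qquad|P_{12}|\le\frac{ta}{2\sigma^2}.
\]
Hence, the posterior covariance of $\zeta$ and $\theta$ is at most $2a$ in absolute value, and $|k_t(0,\pm)|\le2a/\sqrt n$.
Lemma~\ref{lem:var}(a) gives $\sigma_t^2(\pm)\ge c_1/T$, where $c_1$ depends only on $\sigma$.
Therefore,
\[
r_t(0,\pm)\le\frac{4c_0^2}{c_1T}.
\]
The posterior means of $\zeta$ and $\theta$ have second moments at most $1$, and their posterior variances are at most $1$.
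Thus, for a sampled optimum, $\Pr(x^*_j=0)\to0$ and $f_j^*-\tilde\mu_t(0;x_j^*,f_j^*)\to\infty$ in probability as $L\to\infty$.
In particular, the truncation term at $0$ tends to zero in mean.
With probability $1-o(1)$, we therefore have, for all $t<T$,
\[
\hat\Delta_t(0)\le\frac{5c_0^2}{c_1T},\qquad\max\{\hat\Delta_t(+),\hat\Delta_t(-)\}\ge\frac{c_1}{3T}.
\]
For small $c_0$, Eq.~\eqref{eq:sandwich} shows that JES never queries $0$ on this event, so it coincides with $\pi'$.

Under $\pi'$ and for fixed $\zeta$, the laws of the data at $\theta$ and at $-\theta$ have Kullback--Leibler divergence $2Ta^2\theta^2/\sigma^2\le2c_0^2\theta^2/\sigma^2$.
By Pinsker's inequality, their total variation distance is at most $c_0|\theta|/\sigma$.
Consequently,
\[
\Pr\bigl(|\theta|\ge1/2,\ \hat x_T\ne\operatorname{sign}\theta\bigr)\ge\tfrac12\bigl(\Pr(|\theta|\ge1/2)-c_0/\sigma\bigr)\ge0.3-\frac{c_0}{2\sigma}.
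\]
On this event, the regret is at least $2a|\theta|\ge a$ unless $\hat x_T=0$, which has probability $o(1)$.
Taking $c_0$ small and then $L$ large completes the proof. \qed

\end{document}
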